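# Preserving the Long Tail with Quota Item Selection: Possibility and Impossibility in the Urn Model

Claude

*Autonomous unpublished manuscript*

Probabilistic item selection was designed to leave sales diversity intact, but its guarantee concerns a fixed catalog in the long run. We ask whether any recommender can leave diversity intact when the catalog may be arbitrarily large. We use the urn model behind that guarantee. Of $T$ purchases, a fraction $\tau$ come before recommendations begin, and each later one follows the recommendation with a fixed probability $\pi$. Distortion is the normalized $\ell_1$ distance between the cumulative rank–sales curve and that of a market without recommendations. If $0<\pi<1$ and $\tau\log(2/\tau)\le\pi(1-\pi)/32$, which includes $\tau=0$, every recommender has worst-case distortion bounded away from zero. If $\tau>(1-\pi)/(2-\pi)$, an online quota rule drives distortion to zero, provided the platform knows $T$ and $\pi$ and sees which sales it induced. The optimal worst-case distortion is then $T^{-\min\{\beta/2,\,1/3\}+o(1)}$, where $\beta\in(0,1)$ is the expected share of sales not induced by recommendations. No recommender that is exactly unbiased for all preferences and acceptance rates can drive worst-case distortion to zero.

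## 1 Introduction

A recommender that is trained on sales also produces sales, and this loop can move demand from the tail of a catalog to its head. Fleder and Hosanagar [2009] showed that recommending the best seller can have this effect. Miller and Hosanagar [n.d.] proposed recommending each item in proportion to its sales instead. For two products and one consumer segment, they proved that expected market shares then converge to those of a market without recommendations.

The products at stake in the diversity debate, however, sell only a handful of times. A limit in which each product sells infinitely often says little about them. The underlying question therefore remains open. Can a recommender drive a constant fraction of sales and still leave the sales distribution of a large catalog as it would have been?

We study this question in the same urn model, allowing every catalog size and every recommendation algorithm. The answer depends on the *burn-in*, the period before recommendations begin.

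After a short burn-in the task is impossible, even for a platform that knows the true shape of demand. A sale cannot be undone, and early in the market a future hit cannot be told apart from a lucky niche product.

After a long burn-in the task is possible. We propose *quota item selection*, which gives each product a growing allowance of recommended sales, and prove that it achieves the optimal error exponent. A burn-in of half the horizon, as in Miller and Hosanagar's simulations, suffices for every acceptance rate. For acceptance rates of at least one half, our necessary and sufficient burn-in lengths agree up to a logarithmic factor.

We also show that unbiasedness works against diversity. A recommender whose expected market shares are always correct concentrates sales at least as much as discarding all the sales it induced. This applies to probabilistic item selection itself.

## 2 Background on Sales Diversity under Feedback

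**2.1 Related Literature.** Bressan et al. [2016] compute limiting expected shares under proportional recommendation for many products and heterogeneous users on a fixed network. Zhu et al. [2023] prove convergence for classes of trial-offer markets with heterogeneous users. Both fix the catalog and analyze particular rules. Recent evidence on concentration comes from simulations [Barlacchi et al., 2026] and field experiments [Aridor et al., 2026]. We know of no earlier limits on sales diversity that apply to all recommenders in this model.

One ingredient of our method is a forecast of a large sample from a smaller one. This is the subject of the unseen species problem [Good and Toulmin, 1956; Orlitsky et al., 2016; Valiant and Valiant, 2016]. For the number of distinct items, Polyanskiy and Wu [2019] found the optimal error exponent, which is $\min\{\beta,1/2\}$ in our notation. Han et al. [2018] estimate sorted distributions by localizing with a pilot sample, and they also meet an exponent of $1/3$. Our forecasting lemma combines their localization with the three-lines method of Polyanskiy et al. [2017]. Our rate lower bound uses the standard two-prior method.

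Sample amplification [Axelrod et al., 2020] likewise enlarges a sample without access to its source. In all of these problems the data arrive before the answer is due. A recommender must act irrevocably, at a prescribed pace, while data are still arriving and adding to the final count. That constraint causes our impossibility result and is the main obstacle to our positive one.

**2.2 Measuring Diversity.** Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the sorted entries of a sales vector $x$. We compare rank–sales curves by

$$d(x,y)=\frac1T\sum_j|x_{(j)}-y_{(j)}|.$$

For two markets with $T$ sales each, $d$ bounds the difference in the Gini coefficient and in the share of the top $k$ products, for every $k$. It also bounds the difference in the number of distinct products sold, divided by $T$.

## 3 Model

**3.1 Market Framework.** There are $J$ products, an unknown preference distribution $\theta$ on them, and $T$ periods with one purchase each. The first $n_0=\lfloor\tau T\rfloor$ purchases are independent draws from $\theta$. In every later period the platform must recommend a product. With probability $\pi$ the consumer buys it, and the sale is *induced*. Otherwise she buys a fresh draw from $\theta$. Draws from $\theta$ are called *organic*, and their expected share is, up to rounding,

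$$\beta=\tau+(1-\pi)(1-\tau).$$

We fix $\pi\in(0,1]$ and $\tau\in[0,1)$ with $\beta>0$.

A recommender is any randomized rule that uses the past. It may know $T,J,\pi,\tau$, and it sees which sales were induced. Let $X$ count all $T$ sales by product, burn-in included. Let $M$ be the number of organic sales, and let $N(s)$ count the first $s$ of them. Let $Y$ count $T$ fresh draws from $\theta$. The optimal worst-case distortion is

$$D_T=\sup_J\ \inf_{\text{recommenders}}\ \sup_\theta\ \mathbb E\,d(X,Y).$$

The model covers heterogeneous consumers who arrive independently and share the acceptance rate $\pi$. In that case $\theta$ is their average preference. Our lower bounds apply to personalized recommenders, since identical consumers are a special case.

**3.2 Quota Item Selection.** Write $\mathrm{Poi}(u)$ for a Poisson variable with mean $u$ and $\mathrm{po}(n;u)$ for its mass function. Define

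$$c_k(\theta,s)=\sum_j\Pr(\mathrm{Poi}(s\theta_j)\ge k),\qquad W(\theta,\theta')=\sum_{k\ge1}|c_k(\theta,T)-c_k(\theta',T)|.$$

Put $m=\lfloor\beta T\rfloor$ and $\kappa=(T-m)/m$. To a candidate preference vector $\theta'$ attach the measure

$$G_{\theta'}=\sum_j\delta_{m\theta'_j}+T^{-2}\,\mathrm{Leb}_{[0,4T]}.$$

We use it as an empirical Bayes prior [Robbins, 1956], with the small second term as a regularizer. Given a count $n$, draw $u$ from the posterior proportional to $\mathrm{po}(n;u)\,dG_{\theta'}(u)$, and then draw $\mathrm{Poi}(\kappa u)$. Let $K_{\theta'}(n,\cdot)$ be the quantile function of the result. This is the posterior law of the extra sales needed to complete a product's organic count to a count from a market of size $T$.

Fix a small $\varepsilon>0$ and let $s_*=\max\{n_0,\lceil(1-\varepsilon)m\rceil\}$. The algorithm has four steps.

1. *Seeding.* Give each product an independent uniform seed $V_j\in(0,1)$, which never changes.
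2. *Forecasting.* Using Lemma 2, compute $\tilde\theta$ from the burn-in and $\hat\theta$ from the first $s_*$ organic sales.
3. *Quota setting.* After $s$ organic sales, the quota of product $j$ is
$$q_j(s)=\begin{cases}\min\{K_{\theta'}(N_j(s),V_j):W(\theta',\tilde\theta)\le T^{1-\tau/4}\},&s<s_*,\\ K_{\hat\theta}(N_j(\min\{s,m\}),V_j),&s\ge s_*.\end{cases}$$
4. *Item selection.* Recommend any product with unused quota, and charge an induced sale to that quota. If there is no such product, recommend anything and charge nothing.

Step 4 is unrestricted. Any collaborative filter may choose among the eligible products for the current consumer without affecting our guarantees.

**3.3 Theory.** *Diversity and Popularity Bias.* Call a recommender *unbiased* if the same rule gives $\mathbb EX=T\theta$ for every $\theta$ and every $\pi\in(0,1)$. With a nonempty burn-in, single-segment probabilistic item selection is unbiased by induction, since it recommends a uniformly random earlier purchase.

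**Theorem 1.** *If $n_0\ge1$, every unbiased recommender satisfies, for every convex $\Phi$,*

$$\mathbb E\,\Phi(X/T)\ \ge\ \mathbb E\,\Phi(N(M)/M)\ \ge\ \mathbb E\,\Phi(Y/T).$$

*When $J=T$ and $\theta$ is uniform, its expected distortion is at least $e^{-\beta}-e^{-1}-o(1)$.*

The Gini coefficient, the Herfindahl index and all top-$k$ shares are convex, so the theorem covers each of them.

After a short burn-in, giving up unbiasedness does not help.

**Theorem 2.** *Let $0<\pi<1$. Suppose that $\tau=0$ or $\tau\log(2/\tau)\le\pi(1-\pi)/32$. Then $\liminf_{T\to\infty}D_T>0$. This holds even if the recommender is told $\theta$ up to relabeling.*

Our main result shows that a longer burn-in removes the obstruction.

**Theorem 3.** *Suppose that $\tau>(1-\pi)/(2-\pi)$, and let $\gamma=\min\{\beta/2,1/3\}$. For every sufficiently small $\varepsilon>0$, quota item selection satisfies*

$$\mathbb E\,d(X,Y)=O(T^{-\gamma+\varepsilon}),$$

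*uniformly in $J$ and $\theta$. No recommender has a better exponent: $D_T=T^{-\gamma+o(1)}$.*

The condition on $\tau$ says that more than half of the organic sales are expected to fall in the burn-in. The rate $T^{-1/3+o(1)}$ is also the worst-case distance between two independent markets with no recommender. Under this condition, then, a platform can induce up to one third of all sales at no cost in the exponent, and no more.

*Accuracy.* The distance $d$ ignores which product holds which rank, so we also compare sales with preferences product by product. Let $U=\mathbb E\|N(M)/M-\theta\|_1$. By Theorem 1, every unbiased recommender has $\mathbb E\|X/T-\theta\|_1\ge U$.

**Proposition 4.** *(a) Under the assumptions of Theorem 3, quota item selection satisfies $\mathbb E\|X/T-\theta\|_1\le3U+O(T^{-\gamma+\varepsilon})$.*

*(b) Let $J=T^3$, and let $w$ be the share of all sales that go to products with $\theta_j=0$. For every recommender there is a $\theta$ with $\mathbb E\,d(X,Y)+\mathbb Ew\ge e^{-\beta}-e^{-1}-o(1)$.*

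Thus quota item selection is within a factor of three of any unbiased rule, up to a vanishing term. Some loss is unavoidable. At $\tau=\pi=1/2$, a recommender that always preserves the curve must, in some markets, spend about 10% of all sales on products nobody would choose unprompted.

## 4 Conclusion

In the urn model, preserving the long tail is impossible after a short burn-in and possible, with an exactly determined exponent, after a long one. Exactly unbiased rules cannot do it.

These results have limits. We do not settle burn-in lengths between the conditions of Theorems 2 and 3, and this gap is wide when $\pi$ is small. The constant obtained in Theorem 2 is very small. Our algorithm targets a known horizon, and we make no claim about its running time. Finally, acceptance does not depend on the recommended product. Extending the results to the awareness and logit model used in simulation studies remains open.

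## References

Guy Aridor, Winston Chou, Nathan Kallus, Antoine Scheid, Allen Tren, and Kevin Zielincki. 2026. Recommendation quality and the concentration of consumption: Experimental evidence from Netflix. arXiv:2608.21274.

Brian Axelrod, Shivam Garg, Vatsal Sharan, and Gregory Valiant. 2020. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*.

Gabriele Barlacchi, Margherita Lalli, Emanuele Ferragina, Fosca Giannotti, Dino Pedreschi, and Luca Pappalardo. 2026. The diversity paradox revisited: Systemic effects of feedback loops in recommender systems. arXiv:2602.16315.

Marco Bressan, Stefano Leucci, Alessandro Panconesi, Prabhakar Raghavan, and Erisa Terolli. 2016. The limits of popularity-based recommendations, and the role of social ties. In *KDD*.

Daniel Fleder and Kartik Hosanagar. 2009. Blockbuster culture's next rise or fall: The impact of recommender systems on sales diversity. *Management Science* 55, 5, 697–712.

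I. J. Good and G. H. Toulmin. 1956. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

Yanjun Han, Jiantao Jiao, and Tsachy Weissman. 2018. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *COLT*.

E. L. Lehmann and Henry Scheffé. 1950. Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā* 10, 305–340.

Alex P. Miller and Kartik Hosanagar. n.d. Improving recommendation diversity with probabilistic item selection. Manuscript.

Alon Orlitsky, Ananda Theertha Suresh, and Yihong Wu. 2016. Optimal prediction of the number of unseen species. *PNAS* 113, 13283–13288.

Yury Polyanskiy, Ananda Theertha Suresh, and Yihong Wu. 2017. Sample complexity of population recovery. In *COLT*.

Yury Polyanskiy and Yihong Wu. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

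Herbert Robbins. 1956. An empirical Bayes approach to statistics. In *Proceedings of the Third Berkeley Symposium*.

Gregory Valiant and Paul Valiant. 2016. Instance optimal learning of discrete distributions. In *STOC*.

Haiqing Zhu, Yun Kuen Cheung, and Lexing Xie. 2023. Stability and efficiency of personalised cultural markets. arXiv:2302.06226.

## A Appendix

**A.1 General Analytical Framework.** Let $L=\log T$, and let $\tilde O$ hide powers of $L$. Constants may depend on $\pi$, $\tau$ and the fixed parameters of a proof, but never on $J$ or $\theta$. A quantity is *negligible* if it is smaller than every power of $1/T$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We read organic sales from an infinite i.i.d. stream $\xi$, independent of the acceptance decisions and the seeds. With $C_k(x)=\#\{j:x_j\ge k\}$,

$$T\,d(x,y)=\sum_{k\ge1}|C_k(x)-C_k(y)|,\qquad \sum_jf(x_j)=Jf(0)+\sum_{k\ge1}\big(f(k)-f(k-1)\big)C_k(x).\tag{1}$$

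We use three standard facts.

(i) Each tail of $\sqrt{\mathrm{Poi}(\mu)}-\sqrt\mu$ beyond distance $x$ has probability at most $e^{-x^2}$. Also $\Pr(\mathrm{Poi}(\mu)\ge k)\le\mu\Pr(\mathrm{Poi}(\mu)\ge k-1)$. Hence, if $\sum_j\mu_j=O(T)$, the probabilities of deviations beyond $cL$ have a negligible sum, however large $J$ is.

(ii) Making the sample size Poisson makes the product counts independent and moves them by $O(\sqrt T)$ in expected $\ell_1$ norm. An event concerning at most two disjoint samples has probability at most $O(T)$ times its probability in the Poisson model.

(iii) By (1), $W(\theta,\theta')$ is the supremum of $|\sum_j\mathbb Ef(\mathrm{Poi}(T\theta_j))-\sum_j\mathbb Ef(\mathrm{Poi}(T\theta_j'))|$ over 1-Lipschitz $f$. If $f$ is 1-Lipschitz, so is $y\mapsto\mathbb Ef(\mathrm{Bin}(y,s/T))$. Therefore $\sum_k|c_k(\theta,s)-c_k(\theta',s)|\le W(\theta,\theta')$ for all $s\le T$.

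**Lemma 1.** *Let $Z_j$ be independent nonnegative integer variables with $\sum_j\mathbb EZ_j\le S$ and $\sum_j\operatorname{Var}Z_j\le S$. Then $\sum_k\mathbb E|C_k(Z)-\mathbb EC_k(Z)|\le4S^{2/3}$.*

*Proof.* Let $v_k=\operatorname{Var}C_k(Z)$, and let $Z'$ be an independent copy of $Z$. By Cauchy–Schwarz,

$$\sum_k\sqrt k\,v_k\le\sum_j\mathbb E\big[(Z_j-Z_j')_+\sqrt{Z_j}\big]\le S.$$

The $k$th term of the required sum is at most $\min\{\sqrt{v_k},2v_k\}$. By Cauchy–Schwarz again, the terms with $k\le S^{2/3}$ total at most $\sqrt2S^{2/3}$. The others total at most $2S^{2/3}$. ∎

Lemma 1, fact (ii) and McDiarmid's inequality give, w.o.p. and for all $s\le T$,

$$\sum_k|C_k(N(s))-c_k(\theta,s)|=O(T^{2/3}).\tag{2}$$

**A.2 Unbiased Recommenders.**

*Proof of Theorem 1.* We follow the completeness argument of Lehmann and Scheffé [1950]. Write $N=N(M)$. A sequence of acceptance decisions and organic purchases has probability

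$$\pi^{T-M}(1-\pi)^{M-n_0}\prod_j\theta_j^{N_j}.$$

Hence $x(N)=\mathbb E[X/T\mid N]$ does not depend on $(\pi,\theta)$.

Unbiasedness gives $\mathbb E[x(N)-N/M]=0$ for all $(\pi,\theta)$. The polynomials $\pi^{T-M}(1-\pi)^{M-n_0}$ are linearly independent, so this identity holds conditionally on each value of $M$. The monomials of degree $M$ are linearly independent on the simplex, so $x(N)=N/M$. Jensen's inequality gives the first bound. The second follows from $\mathbb E[N(M)/M\mid N(T),M]=N(T)/T$.

Now take $\Phi(x)=\sum_j(1-Tx_j)_+$, which counts unsold products for both $X/T$ and $N/M$. If $J=T$ and $\theta$ is uniform, $X$ leaves at least $(e^{-\beta}-o(1))T$ products unsold in expectation. The vector $Y$ leaves at most $e^{-1}T$. Apply (1). ∎

*Proof of Proposition 4(b).* Let $\theta$ be uniform on a uniformly random set of $T$ products. Given the past, a product with no organic sale belongs to this set with probability at most $T/(J-T)$. So in expectation only $o(1)$ members of the set receive their first sale through a recommendation. Therefore

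$$\mathbb EC_1(X)\le(1-e^{-\beta}+o(1))T+T\,\mathbb Ew.$$

Since $\mathbb EC_1(Y)\ge(1-e^{-1})T$, the claim follows from (1). ∎

**A.3 Impossibility after a Short Burn-In.**

*Proof of Theorem 2.* Choose $r\in(0,1)$ with $r\ge2\tau$ and $r\log(e/r)<\pi(1-\pi)/16$. If $\tau>0$, then $r=2\tau$ works. Note that $r<\beta/16$. Set

$$\ell=\frac4\pi\log\frac er,\qquad R=e^\ell,\qquad x=r\Big(1-\frac\pi8\Big),\qquad y=r\Big(1-\frac{3\pi}8\Big).$$

These constants satisfy

$$1/R<r-x,\qquad y\ell<x\ell-x\log(e/x),\qquad y\ell<(\sqrt\beta-\sqrt x)^2.\tag{3}$$

The first inequality holds because $R\ge e^{4/\pi}/r>8/(\pi r)$. The second holds because $(x-y)\ell=r\log(e/r)$. The third holds because $y\ell<(1-\pi)/4\le\beta/4$ and $x<\beta/16$.

Fix a large constant $A$, and take $H=\lfloor RT/((1+R)A)\rfloor$ pairs of products. In each pair, an independent fair coin selects a *hit*, with preference $R/((1+R)H)$. The other product is a *niche* product, with preference $1/((1+R)H)$. The sorted preference vector is known, and $T\theta_j$ tends to $A$ for hits and to $A/R$ for niche products.

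Suppose that $\mathbb E\,d(X,Y)\to0$ along a sequence of horizons, where expectations include the coins. By (1), every fixed Lipschitz $f$ satisfies

$$H^{-1}\,\mathbb E\sum_jf(X_j)\to\mathbb Ef(\mathrm{Poi}(A))+\mathbb Ef(\mathrm{Poi}(A/R)).\tag{4}$$

Let $X'$ and $N'$ be the total and organic counts at period $\lfloor rT\rfloor$. Since $X'\le X$,

$$X_j'\le\min\{X_j,xA\}+2A\,\mathbf 1\{X_j'\ge xA\}+(X_j-2A)_+.$$

Sum over $j$, and use (4) and $T\ge AH$. In the limit, the expected number of products with $X'_j\ge xA$, divided by $H$, is at least $(r-x-1/R)/2-o_A(1)$. Here $o_A(1)$ tends to zero as $A\to\infty$.

The organic sales by this period number $(r-\pi(r-\tau)+o(1))T$, and $r-\pi(r-\tau)<y$. So only an $o_A(1)$ fraction of products have $N_j'>yA$. By (3), there is thus a $c>0$, independent of large $A$, such that the expected number of products with both $X_j'\ge xA$ and $N_j'\le yA$ is eventually at least $cH$.

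Let $j'$ be the partner of $j$. Given the history at this period, the odds that $j$ is the niche product are $R^{N'_{j'}-N'_j}\ge R^{-N'_j}$. So in expectation at least $\frac c2He^{-y\ell A}$ niche products finish with $X_j\ge xA$.

Each hit has a final organic count that converges in law to $\mathrm{Poi}(\beta A)$. By (i), it finishes with $X_j\ge xA$ with limiting probability at least $1-e^{-(\sqrt\beta-\sqrt x)^2A}$. Applying (4) to $f=\mathbf 1\{\cdot\ge xA\}$ now gives

$$\frac c2e^{-y\ell A}\le e^{-(\sqrt\beta-\sqrt x)^2A}+\Pr(\mathrm{Poi}(A/R)\ge xA).$$

The last probability is at most $e^{-(x\ell-x\log(e/x))A}$ by Chernoff's bound. For large $A$, this contradicts (3). ∎

**A.4 Preservation after a Long Burn-In.** The upper bound in Theorem 3 rests on four more lemmas. The first supplies the forecast, and the second collects properties of the quotas. The last two show that the quotas grow fast enough.

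**Lemma 2.** *Fix $b\in(0,1)$ and $\varepsilon>0$. From $\lfloor bT\rfloor$ organic sales one can select $\hat\theta$ such that, w.o.p., $W(\hat\theta,\theta)=O(T^{1-\min\{b/2,1/3\}+\varepsilon})$.*

*Proof.* Fix a small $\eta>0$ and put $b'=b-\eta$. Adjusting these numbers by $O(1/T)$, split the sample into parts of sizes $\eta T$ and $b'T$, with counts $N'$ and $N''$.

Let $\lambda_j=T\theta_j$. Take independent $P_j'\sim\mathrm{Poi}(\eta\lambda_j)$ and $P_j''\sim\mathrm{Poi}((1-\eta)\lambda_j)$, and let $P_j=P_j'+P_j''$. For each integer $0\le i\le2\sqrt T$, define

$$I_i=\{a:|\sqrt{a/\eta}-i|\le L\},\qquad I_i^+=\{a:\sqrt{a/\eta}>i+L\},$$

$$n_i(\theta)=\min\big\{T,\ \#\{j:|\sqrt{\lambda_j}-i|\le2L\}\big\},$$

$$F_{i,\theta}(y,w)=\sum_j\mathbb E\big[\mathbf 1\{P_j'\in I_i\}(1-y^{P_j'}e^{-w\lambda_j})\big],\qquad h_{i,\theta}=\sum_j\Pr(P_j'\in I_i^+).$$

For $|y|=|z|=1$, consider the statistics

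$$\sum_j\mathbf 1\{N_j'\in I_i\}(1-y^{N_j'}z^{N_j''})\qquad\text{and}\qquad\#\{j:N_j'\in I_i^+\}.$$

In the Poisson model their means are $F_{i,\theta}(y,b'(1-z))$ and $h_{i,\theta}$. Say that $\theta'$ *fits* if, for all $i,y,z$, both statistics are within $L^2\sqrt{n_i(\theta')}+T^{-4}$ of their means under $\theta'$. Let $\hat\theta$ be any vector that fits, or an arbitrary vector if none does.

The true $\theta$ fits w.o.p. Indeed, by (i), products with $|\sqrt{\lambda_j}-i|>2L$ contribute fixed values w.o.p., and their means differ from these values by a negligible total. The remaining products contribute independent bounded terms of total variance $O(n_i(\theta))$. This is so even if there are more than $T$ of them, because an unsold product contributes zero. Now apply Bernstein's inequality, a grid of mesh $T^{-6}$ for $y$ and $z$, and (ii).

Assume that $\theta$ fits, and put $n_i=n_i(\theta)+n_i(\hat\theta)$. Suppose first that $n_i\ge1$. For fixed $y$, the function

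$$H(w)=\frac{F_{i,\hat\theta}(y,w)-F_{i,\theta}(y,w)}{1+w}$$

is analytic and $O(n_i)$ on $\operatorname{Re}w\ge0$. To see the bound, use (i) and $|1-y^ae^{-w\lambda}|\le\min\{2,\,2a+|w|\lambda\}$. On the circle $|w-b'|=b'$, it is $O(L^2\sqrt{n_i})$, because both vectors fit.

The map $w\mapsto1/w$ sends the circle $|w-t|=t$ to the line with real part $1/(2t)$. Hadamard's three-lines theorem, with interpolation parameter $b'/(1-\eta)\ge b'$, therefore gives

$$|H(w)|=O(L^2n_i^{1-b'/2})\qquad\text{on }|w-(1-\eta)|=1-\eta.$$

Let $k\ge1$ have $\lfloor\sqrt k\rfloor=i$. By (i), up to a negligible error,

$$c_k(\theta,T)=h_{i,\theta}+\sum_j\Pr(P_j'\in I_i,\ P_j\ge k).$$

The last sum equals the sum of the Taylor coefficients of degree below $k$ of $z\mapsto F_{i,\theta}(z,(1-\eta)(1-z))$. A partial sum of this kind is at most $O(\log(k+1))$ times the supremum on the unit circle. Hence

$$|c_k(\hat\theta,T)-c_k(\theta,T)|=O(L^3n_i^{1-b'/2}+T^{-4}).$$

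This also holds if $n_i=0$, since both functions $F$ are then negligible on the circle. The terms with $k>4T$ have a negligible sum.

Finally, $\sum_i(i+1)^2n_i=\tilde O(T)$, because $\sum_j\lambda_j=T$. Put $\chi=\max\{1-b'/2,2/3\}$. Since $(1-2\chi)/(1-\chi)\le-1$, Hölder's inequality gives $\sum_i(i+1)n_i^\chi=\tilde O(T^\chi)$. Each $i$ accounts for at most $2i+1$ values of $k$, so $W(\hat\theta,\theta)=\tilde O(T^\chi)$. Take $\eta<\varepsilon$. ∎

For a candidate $\theta'$, write $G=G_{\theta'}$, $K=K_{\theta'}$ and $p(n)=\int\mathrm{po}(n;u)\,dG(u)$. Let $g(n)$ be the posterior mean of $u$ given $n$, and let $V$ be uniform on $(0,1)$.

**Lemma 3.** *The following hold uniformly in $\theta'$.*

*(a) $K(n,v)$ and $g(n)$ are nondecreasing in $n$. Also $\mathbb EK(n,V)=\kappa g(n)$ and $g\le4T$.*

*(b) $g(0)=O(L)$. For $n\le T$, $g(n+1)-g(n)=O(L)$ and $\operatorname{Var}K(n,V)=O(L)\,g(n)$.*

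*(c) Let $P_j\sim\mathrm{Poi}(m\theta_j')$ and $P_j'\sim\mathrm{Poi}(\kappa m\theta_j')$ be independent. If $|h(n,a)|=O(n+a)$, then*

$$\sum_j\mathbb Eh(P_j,K(P_j,V))=\sum_j\mathbb Eh(P_j,P_j')+O(1).$$

*In particular, $Jg(0)\le\sum_j\mathbb Eg(P_j)=m+O(1)$.*

*Proof.* The posterior given $n+1$ is the posterior given $n$ reweighted by $u$, so it is stochastically larger. This gives (a). It also gives $g(n+1)-g(n)=\operatorname{Var}(u\mid n)/g(n)$.

For $1\le n\le T$, the regularizer ensures that $p(n)\ge T^{-2}/2$. We have $\int u\,dG=m+8$ and

$$\mathrm{po}(n;u)\le u\,e^{-(\sqrt u-\sqrt{n-1})^2}.$$

So the event $|\sqrt u-\sqrt{n-1}|>3\sqrt L$ has posterior probability at most $T^{-5}$. Consequently $\mathbb E[(u-n)^2\mid n]=O(nL+L^2)$.

If $n\ge CL$ for a large constant $C$, then $g(n)\ge n/2$, and the increment of $g$ is $O(L)$. Otherwise $g(n+1)=O(L)$. Since $\operatorname{Var}K(n,V)=\kappa g(n)+\kappa^2\operatorname{Var}(u\mid n)$, this proves (b).

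By Bayes' rule, the identity in (c) is exact when integrated against all of $G$. The regularizer has total mass $4/T$, and both integrands are $O(T)$. ∎

The next lemma is the source of the burn-in condition. It bounds how much of the final quota has been released when only a fraction $\rho$ of the organic sales have arrived.

**Lemma 4.** *Let $G$ be a finite measure on a bounded subset of $[0,\infty)$, with $\int u\,dG>0$ and posterior mean function $g$. For $1/2<\rho\le1$,*

$$\int\mathbb Eg(\mathrm{Poi}(\rho u))\,dG(u)\ \ge\ (2\rho-1)\int u\,dG(u).$$

*Proof.* Normalize $G$, and let $\mu$ be its mean. Draw $u\sim G$, then $n\sim\mathrm{Poi}(\rho u)$, and then $u'$ from the posterior proportional to $\mathrm{po}(n;\cdot)\,dG$. Call the resulting law $\mathbb P_\rho$. The left side of the inequality is $\mu'=\mathbb E_\rho u'$.

Under $\mathbb P_1$, the pairs $(n,u')$ and $(n,u)$ have the same law. This settles $\rho=1$, and it shows that $\mathbb E_1[x^ne^{(1-x)u'}]=1$ for all $x>0$. Since $d\mathbb P_\rho/d\mathbb P_1=\rho^ne^{(1-\rho)u}$,

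$$\mathbb E_\rho\big[(x/\rho)^n\,e^{(1-x)u'-(1-\rho)u}\big]=1.$$

Jensen's inequality gives $(x-1)\mu'\ge\mu\,[\rho\log(x/\rho)-(1-\rho)]$.

For $\rho<1$, put $a=2\rho-1$ and $x=\rho/a$. The inequality $\log(1/a)>2(1-a)/(1+a)$ reads

$$\rho\log(1/a)>1-a=2(1-\rho).\tag{5}$$

Since $x-1=(1-\rho)/a$, we obtain $\mu'\ge a\mu$. ∎

The early quotas take a minimum over many priors, so Lemma 4 does not apply to them directly. The following lemma shows that its conclusion survives.

**Lemma 5.** *Let $\tau>0$ and $K_-(n,v)=\min\{K_{\theta'}(n,v):W(\theta',\theta)\le2T^{1-\tau/4}\}$. Fix $\delta>0$. W.o.p., for all $s$ with $\rho=s/m\in[1/2+\delta,1-\delta]$,*

$$\sum_jK_-(N_j(s),V_j)\ge(2\rho-1-\delta)(T-m).$$

*Proof.* By (ii) and a union bound, we may fix $s$ and replace $N_j(s)$ by independent $P_j\sim\mathrm{Poi}(\rho u_j)$, where $u_j=m\theta_j$. Put $a=2\rho-1$. Let $K,g,p$ refer to the true $\theta$, and let $\theta'$ range over the set defining $K_-$. Upper level sets of quantile functions are nested intervals, so

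$$\Pr(K_-(n,V)\ge k)=\inf_{\theta'}\Pr(K_{\theta'}(n,V)\ge k).\tag{6}$$

*Small products: $u_j\le\sqrt L$.* Consider the table with entries $\int\mathrm{po}(n;u)\,\mathrm{po}(k;\kappa u)\,dG_{\theta'}(u)$. Apart from the common regularizer, its $(n,k)$ entry is

$$\big(c_{n+k}(\theta',T)-c_{n+k+1}(\theta',T)\big)\Pr(\mathrm{Bin}(n+k,m/T)=n),$$

where $c_0=J$. So the tables of $\theta'$ and $\theta$ differ by at most $w=4T^{1-\tau/4}$ in $\ell_1$. Their conditional tail probabilities in row $n$ differ by at most $2w/p(n)$. By (6),

$$\mathbb E\min\{K_-(n,V),L^3\}\ge\mathbb E\min\{K(n,V),L^3\}-2wL^3/p(n).$$

We use this bound for $n\le L$, and account for three losses.

- The expected number of small products with $P_j=n$ is at most $e^{\sqrt L}p(n)$. The last term therefore costs $O(e^{\sqrt L}wL^4)=o(T)$ in total.
- For $n\le L$, Lemma 3 gives $\mathbb EK(n,V)^2=O(L^2)g(n)$. The cap at $L^3$ therefore costs $O(L^{-1})\sum_j\mathbb Eg(P_j)=o(T)$.
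- Counts above $L$ contribute at most $O(L)\sum_ju_j\Pr(\mathrm{Poi}(\sqrt L)\ge L-1)=o(T)$ to the sum of $\mathbb Eg(P_j)$ over small products.

Restricting $G_\theta$ to $[0,\sqrt L]$ can only lower its posterior mean. Applying Lemma 4 to this restriction yields

$$\sum_{\text{small}}\mathbb E\min\{K_-(P_j,V_j),L^3\}\ge\kappa a\sum_{\text{small}}u_j-o(T).\tag{7}$$

*Large products: $u_j>\sqrt L$.* Fix $\eta>0$, small in terms of $\delta$. Cover $(\sqrt L,m]$ by $O(L)$ disjoint intervals $(x,(1+\eta)x]$ with $x\ge\sqrt L$. Discard each interval whose values $u_j$ sum to less than $T/L^2$. The discarded values sum to $o(T)$.

Fix a retained interval, and let $I=[(1-3\eta)x,(1+4\eta)x]$. We claim that every $\theta'$ satisfies

$$\int_Iu\,dG_{\theta'}(u)\ge T/L^3.\tag{8}$$

Let $f(k)$ be the distance from $k$ to the complement of $((1-2\eta)x,(1+3\eta)x)$. This function is 1-Lipschitz, and $f(k)\le k$. For $u_j$ in the retained interval,

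$$\mathbb Ef(\mathrm{Poi}(u_j))\ge2\eta x-\sqrt{u_j}\ge\eta u_j.$$

By (iii), $\sum_j\mathbb Ef(\mathrm{Poi}(m\theta_j'))\ge\eta T/L^2-2T^{1-\tau/4}$. A mean $u\notin I$ contributes at most $ue^{-cx}$ to this sum, by (i). A mean $u\in I$ contributes at most $u$. Since $x\ge\sqrt L$, claim (8) follows.

Now let $|n-1-\rho x|\le2\eta x$. The posterior under $\theta'$ is proportional to $u\,\mathrm{po}(n-1;u)\,dG_{\theta'}(u)$, and $\mathrm{po}(n-1;u)$ increases on $[0,ax]$. By (8), the posterior probability of $[0,ax]$ is at most

$$L^3\max_{u\in I}\frac{\mathrm{po}(n-1;ax)}{\mathrm{po}(n-1;u)}\le L^3\exp\big(x\,[1-a-\rho\log(1/a)+O(\eta)]\big).$$

By (5), this is at most $e^{-cx}$ for small $\eta$, uniformly in $\rho$ and $\theta'$.

For $u_j$ in the retained interval, $P_j$ lies in this range of $n$ with probability $1-e^{-\Omega(x)}$. Hence (6) and (i) give

$$\Pr\big(K_-(P_j,V_j)\ge(1-2\eta)\kappa au_j\big)\ge1-e^{-\Omega(u_j)}.\tag{9}$$

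*Concentration.* The events in (9) hold simultaneously w.o.p. for all retained products with $u_j>L^2$. For the other products, (7) and (9) provide independent lower bounds with values in $[0,L^3]$ and total mean $O(T)$. By Bernstein's inequality, their sum is within $o(T)$ of its mean w.o.p. The total is therefore at least $(1-2\eta)\kappa am-o(T)$. Since $\kappa m=T-m$, the lemma follows. ∎

*Proof of the upper bound in Theorem 3.* Let $\Delta=T^{1-\gamma+\varepsilon}$. By Lemma 2, w.o.p.,

$$W(\hat\theta,\theta)=O(T^{1-\gamma+3\varepsilon/4}),\qquad\max\{W(\tilde\theta,\theta),W(\hat\theta,\theta)\}\le\tfrac12T^{1-\tau/4}.$$

Restrict attention to streams $\xi$ for which these bounds and (2) hold. Since $d(X,Y)\le2$, events of negligible probability can be ignored.

The minimum defining the early quotas includes $\hat\theta$, and it ranges over a subset of the set in Lemma 5. So every quota is nondecreasing in $s$, and the early quotas are at least $K_-$. From now on, $K$ and $g$ refer to $\hat\theta$.

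*Step 1: replacing data by the forecast.* Suppose that $\varphi$ has increments $O(L)$ up to $T$, and $O(T)$ afterwards. By (1), (2) and (iii), for all $s\le m$,

$$\sum_j\varphi(N_j(s))=\sum_j\mathbb E\varphi(\mathrm{Poi}(s\hat\theta_j))+O(\Delta).\tag{10}$$

Counts above $T$ contribute negligibly, because $m\le\beta T$. The estimate is uniform in $\varphi$, so $\varphi$ may depend on $\hat\theta$.

*Step 2: the total quota.* Let $Q(s)=\sum_jq_j(s)$ and $\rho=s/m$. For $s_*\le s\le m$, equation (10) with $\varphi=g$ and Lemma 4 give

$$\mathbb E[Q(s)\mid\xi]\ge(2\rho-1)(T-m)-O(\Delta).$$

At $s=m$, Lemma 3(c) gives $\mathbb E[Q(m)\mid\xi]=T-m+O(\Delta)$.

Lemma 3 also gives $\sum_jg(N_j(s))\le Jg(0)+O(Ls)=O(TL)$, so $\operatorname{Var}(Q(s)\mid\xi)=O(TL^2)$. Take a grid of $O(T^{1/3})$ values of $s$, starting at $s_*$, with spacing at most $T^{2/3}$. The largest deviation from the conditional mean on this grid has expectation $O(T^{2/3}L)$. Since $Q$ is nondecreasing,

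$$\mathbb E\max_{s_*\le s\le m}\big((2\rho-1)(T-m)-Q(s)\big)_+=O(\Delta),\qquad\mathbb E|Q(m)-(T-m)|=O(\Delta).\tag{11}$$

*Step 3: the quotas keep pace with demand.* Let $I_t$ and $s_t$ be the numbers of induced and organic sales by period $t\ge n_0$. Put $\rho_t=\min\{s_t,m\}/m$ and $h=(T-t)/(T-n_0)$. W.o.p., for all $t$,

$$I_t=(T-m)(1-h)+O(L\sqrt T),\qquad1-\rho_t=h\,\frac{\beta-\tau}\beta+O(L/\sqrt T).$$

The burn-in condition says exactly that $\zeta=(2\tau-\beta)/\beta$ is positive. Eliminating $h$ gives

$$I_t\le(T-m)\big[2\rho_t-1-\zeta(1-\rho_t)\big]+O(L\sqrt T).\tag{12}$$

Let $B$ count the induced sales made when no quota was available. At the last such sale all quotas are exhausted, so $B=I_t-Q(s_t)$ at that period.

If $s_t<s_*$, then $\rho_t\in[n_0/m,1-\varepsilon]$, and $n_0/m\to\tau/\beta>1/2$. In this range, (12) and Lemma 5 with a small $\delta$ show that $I_t<Q(s_t)$ w.o.p. For the remaining periods we use (11) and (12). Thus $\mathbb EB=O(\Delta)$.

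Define $Z=N(m)+q(m)$. The sales charged to quotas number $T-M-B$, and they are bounded coordinatewise by $q(m)$. Therefore

$$\|X-Z\|_1\le2|M-m|+|Q(m)-(T-m)|+2B,\qquad\text{so}\qquad\mathbb E\|X-Z\|_1=O(\Delta).\tag{13}$$

*Step 4: the final curve.* Given $\xi$, the $Z_j$ are independent, and their total mean and total variance are $O(TL^2)$. By Lemma 1,

$$\sum_k\mathbb E\big|C_k(Z)-\mathbb E[C_k(Z)\mid\xi]\big|=O(\Delta).$$

For 1-Lipschitz $f$ with $f(0)=0$, let $\varphi(n)=\mathbb Ef(n+K(n,V))$. By monotonicity of $K$, its increments are at most $1+\kappa(g(n+1)-g(n))$ in absolute value. Equation (10) and Lemma 3(c) give

$$\mathbb E\Big[\sum_jf(Z_j)\,\Big|\,\xi\Big]=\sum_j\mathbb Ef(\mathrm{Poi}(T\hat\theta_j))+O(\Delta).$$

Taking the supremum over $f$ yields $\sum_k|\mathbb E[C_k(Z)\mid\xi]-c_k(\hat\theta,T)|=O(\Delta)$.

Combine these two estimates with the bound on $W(\hat\theta,\theta)$, with (2) applied to $Y$, and with (13). By (1), $T\,\mathbb E\,d(X,Y)=O(\Delta)$. ∎

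*Proof of Proposition 4(a).* Keep the notation above. Apply (10) to $\varphi(n)=\mathbb E|K(n,V)-\kappa n|$, and then apply Lemma 3(c). With $\psi(y)=\mathbb E|y-\frac Tm\mathrm{Bin}(y,m/T)|$, this gives

$$\mathbb E\Big[\big\|Z-\tfrac TmN(m)\big\|_1\,\Big|\,\xi\Big]=\sum_j\mathbb E\psi(\mathrm{Poi}(T\hat\theta_j))+O(\Delta).$$

The function $\psi$ is $(T/m)$-Lipschitz, so by (iii) we may replace $\hat\theta$ by $\theta$. By (ii), the sum is then $\mathbb E\|N(T)-\frac TmN(m)\|_1+O(\sqrt T)$.

Put $U_m=\mathbb E\|N(m)/m-\theta\|_1$. Jensen's inequality gives $\mathbb E\|N(T)/T-\theta\|_1\le U_m$, so the last expectation is at most $2TU_m$. Hence $\mathbb E\|Z-T\theta\|_1\le3TU_m+O(\Delta)$. Finish with (13) and $U_m=U+O(T^{-1/2})$. ∎

**A.5 Optimality of the Exponent.**

*Proof of the lower bound in Theorem 3.* We prove the two exponents separately.

*The exponent $1/3$.* Take $J=\lfloor T^{1/3}/L\rfloor$ and $\theta_j\propto j^2$. Consecutive values of $\sqrt{T\theta_j}$ differ by at least $L^{3/2}$. So, w.o.p., both $Y$ and an independent copy $Y'$ are increasing in $j$. It follows that

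$$T\,\mathbb E\,d(Y,Y')=\Omega\Big(\sum_j\sqrt{T\theta_j}\Big)=T^{2/3-o(1)}.$$

The triangle inequality gives $\mathbb E\,d(X,Y)\ge\frac12\mathbb E\,d(Y,Y')$ for every recommender.

*The exponent $\beta/2$.* Fix a small $\delta>0$, and put

$$b=\beta+\delta,\qquad A=L^2,\qquad\omega^2=(1+\delta)\,\delta\,(b+\delta)/L.$$

Let $\nu$ be the gamma law with shape $A$ and rate $\delta$. Choose a phase $\phi$ with $\int\cos(\omega\lambda+\phi)\,d\nu=0$, and define probability measures

$$d\nu_\pm=(1\pm\cos(\omega\lambda+\phi))\,d\nu.$$

Their means are $(A/\delta)(1+O(1/T))$, because $|1-i\omega/\delta|^{-A}\le1/T$ for small $\delta$.

Let $J=\lfloor\delta T/A\rfloor$. Draw $\lambda_1,\dots,\lambda_J$ independently from $\nu_+$, or independently from $\nu_-$, and set $\theta=\lambda/\sum_j\lambda_j$. With probability $1-o(1)$, we have $\sum_j\lambda_j=T+\tilde O(\sqrt T)$.

Give the recommender a sample of size $\mathrm{Poi}(b\sum_j\lambda_j)$ from $\theta$. With probability $1-o(1)$, this is enough to supply all its organic sales. The product counts are sufficient for this sample. They are i.i.d. with mass function $p(n)(1\pm h(n))$, where $p$ is the law of $\mathrm{Poi}(b\lambda)$ under $\nu$.

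Under $\nu$, the posterior given $n$ is gamma with shape $A+n$ and rate $b+\delta$. Hence $h(n)^2\le x^{A+n}$, where $x=(1+\omega^2/(b+\delta)^2)^{-1}$. The squared Hellinger distance between the two count laws is therefore at most

$$2\sum_np(n)x^{A+n}=2x^A\Big(1+\frac{b(1-x)}\delta\Big)^{-A}=T^{-1-\delta+o(1)}.$$

Since $J\le T$, the laws of $X$ under the two priors are $o(1)$ apart in total variation.

Now let $z=e^{-i\omega}$, and for a sales vector $y$ let $S(y)=\sum_jz^{y_j}$. By (1), $|S(X)-S(Y)|\le T\,d(X,Y)$. Put $\sigma_\pm=\int e^{\lambda(z-1)}d\nu_\pm$. Poissonization and Chebyshev's inequality give $S(Y)=J\sigma_\pm+\tilde O(\sqrt T)$ with probability $1-o(1)$. Moreover,

$$\sigma_+-\sigma_-=e^{i\phi}\Big(1-\frac{z-1+i\omega}\delta\Big)^{-A}+e^{-i\phi}\Big(1-\frac{z-1-i\omega}\delta\Big)^{-A}.$$

The first term has modulus

$$\exp\big(-(1+o(1))A\omega^2/(2\delta)\big)=T^{-(1+\delta)(b+\delta)/2+o(1)}.$$

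The second has modulus at most $\exp(-(2+o(1))A\omega^2/\delta^2)$, which is polynomially smaller.

The gap $\Gamma=J|\sigma_+-\sigma_-|$ is thus $T^{1-\beta/2-O(\delta)}$. Since $\beta<1$, it exceeds $\sqrt T$ by a power of $T$ when $\delta$ is small. So $S(Y)$ concentrates at two points a distance $\Gamma$ apart under the two priors, while $S(X)$ has nearly the same law under both. Under one of the priors, $|S(X)-S(Y)|\ge\Gamma/4$ with probability at least $1/2-o(1)$.

Hence $D_T\ge T^{-\beta/2-O(\delta)}$ for large $T$. Letting $\delta\to0$ completes the proof. ∎
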